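# Prevalence, Linear Independence, & Determinants: A Short Proof that Impure Data Yield Optimal Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patrone, Binder, Forconi, Moormann, and Kearsley showed that two unlabeled populations with different prevalences yield the same optimal classifiers as labeled data, once the test prevalence is replaced by a suitable *pseudoprevalence*. We give a simpler proof. We first observe that the pseudoprevalence is obtained by applying to the prevalence the same $2\times2$ matrix that mixes the class densities. The product rule for determinants then gives one identity, and the whole theorem follows from three substitutions into it. The argument also supplies a normalizing factor that is missing from the original statement. Finally, the endpoint cases of the identity recover the unknown training prevalences without any limits of sets.

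## 1. Appeal to the Reader

A theme of Ref. [1] is that learning from unlabeled diagnostic data is a problem in linear algebra. Its main theorem is nonetheless verified by three separate scalar computations, and the matrix that mixes the classes appears only later. Our thesis is that this matrix already contains the proof.

The reader needs only basic integration and the rule $\det(AB)=\det A\,\det B$. No result of Ref. [1] or of its companion [2] is assumed. Those who know the setting can go directly to Eq. (3.1) and the proof of Proposition 4.4.

## 2. Introduction: Motivation and Key Questions

Suppose that an assay is run on two groups of people. Nobody's true status is known, but the condition of interest is more common in one group than in the other. We can train a classifier to tell the groups apart, although what we want is to tell positive individuals from negative ones. This raises two questions:

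- **Q.I** How should the groups be weighted so that the two tasks become equivalent?
- **Q.II** Can the prevalences that determine this weight be found from the groups themselves?

The main theorem of Ref. [1], the proposition titled "Optimal Classifiers with Impure Data," answers Q.I. The "Boundary Jumping" lemma and the construction that follows it answer Q.II when the class densities have partially disjoint supports.

Earlier work on Q.I follows two strategies. The first shows that the likelihood ratio of the mixtures increases with that of the pure classes [3, 4]. The second rewrites the classification error in terms of the corrupted distributions [5, 6, 7]. The theorem of Ref. [1] contains conclusions of both types.

Our goal is to obtain all of them at once. The key ideas are that (i) a prevalence $q$ can be regarded as the vector $(1-q,q)^{\rm T}$, lying in the same plane as the pair of class densities; and (ii) each comparison in the theorem is a determinant against this vector. Multiplicativity of determinants has been used for label noise by Xu, Cao, Kong, and Wang [8], and it is basic to total positivity [9]. Our contribution is its use with the prevalence as one of the columns.

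One formula in Ref. [1] needs repair. The slope relating the pure and impure errors is printed there without a positive normalizing factor, and in that form the formula is generally false. We prove the correct identity and determine exactly when the printed one holds. No conclusion about optimal classifiers is affected.

Section 3 fixes the setting. Section 4 contains the answers to Q.I and Q.II. Section 5 compares the argument with its predecessors and notes its limitations.

## 3. Mathematical Setting

### 3.1. Notation

We mostly keep the conventions of Ref. [1].

- $P$ and $N$ are the probability density functions (PDFs) of a measurement $\mathbf r\in\Gamma$ for positive and negative samples.
- Subscripts $p,n,l,h$ stand for positive, negative, low, and high.
- $X_D$ is the integral of a PDF $X$ over a set $D$. All sets are measurable.
- $[\mathbf u,\mathbf v]$ is the matrix with columns $\mathbf u,\mathbf v\in\mathbb R^2$.

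For real $t$ we put $\mathbf w(t)=(1-t,\,t)^{\rm T}$, so that

$$
\det\big[(x,y)^{\rm T},\mathbf w(t)\big]=tx-(1-t)y,
\qquad
\det\big[\mathbf w(t'),\mathbf w(t)\big]=t-t'. \tag{3.1}
$$

### 3.2. Key Assumption

As in Ref. [1], both classes have densities on $\Gamma\subset\mathbb R^m$. These need not be continuous or strictly positive.

### 3.3. Background Theory

**Definition 3.1 (Classifier and Expected Error).** A **classifier** is a partition $U=\{D_n,D_p\}$ of $\Gamma$ into the points declared negative and those declared positive. Its **expected error** at prevalence $q$ is

$$
\mathcal E(U;q)=(1-q)N_{D_p}+qP_{D_n}.
$$

Since $P_{D_n}=1-P_{D_p}$, this can be written as

$$
q-\mathcal E(U;q)=qP_{D_p}-(1-q)N_{D_p}. \tag{3.2}
$$

The next lemma is the classical description of Bayes classifiers. We include its proof for completeness.

**Lemma 3.2 (Bayes Classifiers).** *Let $P,N$ be any two PDFs, let $q$ be real, and put $f=qP-(1-q)N$. Then $U$ minimizes $\mathcal E(\,\cdot\,;q)$ if and only if $\{f>0\}\subset D_p$ and $\{f<0\}\subset D_n$, up to null sets.*

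*Proof.* By Eq. (3.2), we must maximize $\int f\,\mathbf 1_{D_p}$. The integrand is at most $\max(f,0)$, with equality almost everywhere exactly when the two inclusions hold. ∎

## 4. Impure Training Data

### 4.1. Linear Independence

The following two notions come from Ref. [1].

**Definition 4.1 (Linearly Independent Populations).** Two populations with prevalences $0\le\alpha_l<\alpha_h\le1$ are called **linearly independent**. Their PDFs are

$$
\begin{pmatrix}Q_h\\ Q_l\end{pmatrix}=\mathcal A\begin{pmatrix}P\\ N\end{pmatrix},
\qquad
\mathcal A=\begin{bmatrix}\alpha_h&1-\alpha_h\\ \alpha_l&1-\alpha_l\end{bmatrix}.
$$

Note that $\det\mathcal A=\alpha_h-\alpha_l>0$.

**Definition 4.2 (Pseudoprevalence).** The **expected impure error** of $U$ with **pseudoprevalence** $\delta$ is

$$
\mathcal E_I(U;\delta)=(1-\delta)Q_{l,D_p}+\delta\,Q_{h,D_n}.
$$

This is Definition 3.1 with $(Q_h,Q_l,\delta)$ in place of $(P,N,q)$. Hence Eq. (3.2) and Lemma 3.2 apply to $\mathcal E_I$ as well.

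### 4.2. Classification with Impure Training Data

An example shows which pseudoprevalence to use.

*Example 4.3.* By Eq. (3.1), a measurement lies on the boundary $qP=(1-q)N$ when $(P,N)^{\rm T}$ is parallel to $\mathbf w(q)$. At such a point, $(Q_h,Q_l)^{\rm T}$ is parallel to $\mathcal A\mathbf w(q)$. To keep the same boundary, we should therefore choose $\delta$ so that $\mathbf w(\delta)$ is parallel to $\mathcal A\mathbf w(q)$. This is exactly the choice made in Eq. (4.1).

**Proposition 4.4 (Main Theorem of Ref. [1]).** *Let $Q_l,Q_h$ be the PDFs of linearly independent populations. For $q\in[0,1]$, define*

$$
\delta(q)=\frac{\alpha_l(1-q)+(1-\alpha_l)q}{Z(q)},
\qquad
Z(q)=(\alpha_l+\alpha_h)(1-q)+(2-\alpha_l-\alpha_h)q, \tag{4.1}
$$

*and let $\kappa(q)=(\alpha_h-\alpha_l)/Z(q)$. Then $\kappa(q)>0$, and the following hold.*

*(a) The range of $\delta(\cdot)$ is $[\delta_l,\delta_h]$, where*

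$$
\delta_l=\frac{\alpha_l}{\alpha_l+\alpha_h}<\frac12<\frac{1-\alpha_l}{2-\alpha_l-\alpha_h}=\delta_h .
$$

*(b) The function $\delta(\cdot)$ is strictly increasing, and so is a bijection from $[0,1]$ onto $[\delta_l,\delta_h]$.*

*(c) At every point of $\Gamma$, the functions $qP-(1-q)N$ and $\delta(q)Q_h-(1-\delta(q))Q_l$ are both positive, both negative, or both zero. The errors $\mathcal E(\,\cdot\,;q)$ and $\mathcal E_I(\,\cdot\,;\delta(q))$ have the same minimizers. Up to null sets, these are*

$$
\begin{aligned}
D_n^\star&=\{\delta(q)Q_h<(1-\delta(q))Q_l\}\cup B_l,\\
D_p^\star&=\{\delta(q)Q_h>(1-\delta(q))Q_l\}\cup B_h,
\end{aligned}
$$

*where $\{B_l,B_h\}$ is any partition of the set on which equality holds.*

*(d) For every classifier $U$,*

$$
\mathcal E_I(U;\delta(q))=\kappa(q)\,\mathcal E(U;q)+C,
\qquad C=\delta(q)-q\,\kappa(q).
$$

*Proof.* Since $0<\alpha_l+\alpha_h<2$, both $Z$ and $\kappa$ are positive. The numerator of $\delta(q)$ is the second entry of $\mathcal A\mathbf w(q)$, and $Z(q)$ is the sum of the two entries. Thus

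$$
\mathcal A\mathbf w(q)=Z(q)\,\mathbf w(\delta(q)).
$$

For any $\mathbf v\in\mathbb R^2$, taking the determinant of the product $\mathcal A\,[\mathbf v,\mathbf w(q)]$ and dividing by $Z(q)$ gives

$$
\boxed{\;\det\big[\mathcal A\mathbf v,\ \mathbf w(\delta(q))\big]=\kappa(q)\,\det\big[\mathbf v,\ \mathbf w(q)\big].\;} \tag{4.2}
$$

We read off three cases using Eq. (3.1).

*A prevalence.* For $\mathbf v=\mathbf w(q')$ with $q'\in[0,1]$, Eq. (4.2) is

$$
Z(q')\,\big(\delta(q)-\delta(q')\big)=\kappa(q)\,(q-q').
$$

So $\delta(\cdot)$ is strictly increasing. It is continuous, and its values at $0,\frac12,1$ are $\delta_l,\frac12,\delta_h$. This proves (a) and (b).

*A measurement.* For $\mathbf v=(P(\mathbf r),N(\mathbf r))^{\rm T}$, Eq. (4.2) is

$$
\delta(q)Q_h(\mathbf r)-(1-\delta(q))Q_l(\mathbf r)=\kappa(q)\,\big(qP(\mathbf r)-(1-q)N(\mathbf r)\big). \tag{4.3}
$$

With Lemma 3.2, this proves (c).

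*A classifier.* For $\mathbf v=(P_{D_p},N_{D_p})^{\rm T}$, Eqs. (4.2) and (3.2) give

$$
\delta(q)-\mathcal E_I(U;\delta(q))=\kappa(q)\,\big(q-\mathcal E(U;q)\big),
$$

which is (d). ∎

**Key Remark 4.5.** Reference [1] states (d) with slope $\alpha_h-\alpha_l$ and an unspecified constant. To see that the factor $1/Z(q)$ is needed, take $\alpha_l=0$, $\alpha_h=\frac12$, and $q=\frac14$, so that $\delta(q)=\frac13$. Changing $D_p$ from $\emptyset$ to $\Gamma$ moves $\mathcal E$ from $\frac14$ to $\frac34$, and $\mathcal E_I$ from $\frac13$ to $\frac23$. The slope is therefore $\frac23$ rather than $\frac12$.

In general, these two classifiers have errors $q$ and $1-q$, so they force the slope to be $\kappa(q)$ whenever $q\ne\frac12$. Since

$$
Z(q)-1=(1-2q)(\alpha_l+\alpha_h-1),
$$

the printed version holds exactly when $q=\frac12$ or $\alpha_l+\alpha_h=1$. The equivalence of the two objectives, which is the purpose of the identity in Ref. [1], requires only a positive slope.

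### 4.3. Recovering the Prevalences of Impure Training Data

We turn to Q.II. Discard the points where $P=N=0$, which carry no probability. Then $S=Q_l+Q_h$ is positive on $\Gamma$. Following Ref. [1], assume that the supports are **partially disjoint**, meaning that

$$
P_{\{N=0\}}>0
\qquad\text{and}\qquad
N_{\{P=0\}}>0 .
$$

Because $\alpha_h>0$ and $\alpha_l<1$, the measures $Q_{h,\{N=0\}}$ and $Q_{l,\{P=0\}}$ are also positive.

We now treat $\delta$ as a free real parameter. Values outside $[0,1]$ are needed only to speak of both sides of an endpoint when $\alpha_l=0$ or $\alpha_h=1$. Put

$$
g_\delta=\delta Q_h-(1-\delta)Q_l=\delta S-Q_l .
$$

Equation (4.3) at $q=0$ and $q=1$ says that $g_{\delta_l}=-\kappa(0)N$ and $g_{\delta_h}=\kappa(1)P$. Hence

$$
g_\delta=(\delta-\delta_l)S-\kappa(0)N=(\delta-\delta_h)S+\kappa(1)P. \tag{4.4}
$$

Both of the remaining results follow from the signs in this formula.

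**Lemma 4.6 (Boundary Jumping).** *Assume partially disjoint supports. For each $\delta$, let $\{D_n(\delta),D_p(\delta)\}$ be any minimizer of $\mathcal E_I(\,\cdot\,;\delta)$. Then $P_{D_p(\delta)}$ and $Q_{h,D_p(\delta)}$ are discontinuous at $\delta_l$, while $N_{D_n(\delta)}$ and $Q_{l,D_n(\delta)}$ are discontinuous at $\delta_h$.*

*Proof.* Apply Lemma 3.2 and Eq. (4.4). If $\delta<\delta_l$, then $g_\delta<0$ everywhere, so $D_p(\delta)$ is null. If $\delta>\delta_l$, then $g_\delta>0$ on $\{N=0\}$, so $D_p(\delta)$ contains almost all of this fixed set, which has positive measure under both $P$ and $Q_h$.

Likewise, the second expression in Eq. (4.4) shows that $D_n(\delta)$ is null for $\delta>\delta_h$ and contains almost all of $\{P=0\}$ for $\delta<\delta_h$. ∎

*Construction 4.7 (Equations for the Prevalences).* Assume partially disjoint supports. Let $D^+=\{g_\delta\ge0\}$ and $D^-=\{g_\delta\le0\}$, which depend only on $Q_l$, $Q_h$, and $\delta$. We show that the equations

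$$
\frac{Q_{l,D^+}}{Q_{h,D^+}}=\frac{\delta}{1-\delta},
\qquad
\frac{Q_{h,D^-}}{Q_{l,D^-}}=\frac{1-\delta}{\delta} \tag{4.5}
$$

have the unique solutions $\delta_l$ and $\delta_h$, respectively.

When its denominators are nonzero, the first equation says that $\int_{D^+}g_\delta=0$. By Eq. (4.4):

- For $\delta<\delta_l$, the set $D^+$ is empty, so the ratio is undefined.
- For $\delta>\delta_l$, the integrand is nonnegative on $D^+$ and positive on $\{N=0\}$, so the integral is positive.
- For $\delta=\delta_l$, we have $D^+=\{N=0\}$. The integrand vanishes there, and both denominators are positive.

In the same way, the second equation says that $\int_{D^-}g_\delta=0$. The set $D^-$ is empty for $\delta>\delta_h$, and the integral is negative for $\delta<\delta_h$. At $\delta=\delta_h$ we have $D^-=\{P=0\}$, the integrand vanishes, and both denominators are positive. The sets $\{N=0\}$ and $\{P=0\}$ are those that Ref. [1] obtains as one-sided limits of optimal domains.

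Finally, let $s=\alpha_l+\alpha_h$. Proposition 4.4(a) gives $\alpha_l=s\delta_l$ and $1-\alpha_l=(2-s)\delta_h$. Adding these yields $s=(2\delta_h-1)/(\delta_h-\delta_l)$, and so

$$
\alpha_l=\frac{\delta_l(2\delta_h-1)}{\delta_h-\delta_l},
\qquad
\alpha_h=\frac{(1-\delta_l)(2\delta_h-1)}{\delta_h-\delta_l}.
$$

Q.E.F.

## 5. Discussion

### 5.1. Comparison with Earlier Proofs

The earlier proofs are also elementary. The simplification here is that their separate calculations are replaced by one application of the product rule.

The proof in Ref. [1] differentiates $\delta(q)$ to obtain (b). For (c), it rearranges an inequality and substitutes Eq. (4.1) into the resulting coefficients. For (d), it expands the impure error. The details of all three calculations are left to the reader. None is needed in our proof of Proposition 4.4, where the formula for $\delta(q)$ is recognized as a normalized matrix–vector product and is never expanded.

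The shortest earlier argument that we know for a part of the theorem is that of Metodiev, Nachman, and Thaler [4, Theorem 1]. They differentiate $Q_h/Q_l$ with respect to $P/N$. Blanchard et al. [3, Proposition 1] had already obtained the corresponding map between thresholds by algebra. Both arguments are made where the denominators are positive, and neither gives (d). Equation (4.2) never divides by a density, so ties, zeros of the densities, and the endpoints $q=0,1$ need no separate treatment.

Part (d), with the correct slope, is equivalent to the symmetric-loss formula of Lu, Niu, Menon, and Sugiyama [7, Section 4], taken with the zero-one loss. They solve a linear system for four loss coefficients and then combine these using the symmetry of the loss. The case $q=\frac12$ appears in Menon et al. [6], and Natarajan et al. [5] give the analogue for randomly flipped labels. Our proof has no system to solve, and it obtains (d) from the same identity as (a)–(c).

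For Q.II, the principle that mixing proportions can be read from the extreme values of a likelihood ratio is known, under an irreducibility condition weaker than partial disjointness [3, 6]. We claim only a shorter route to the statements of Ref. [1]. Equation (4.4) removes the need for their optimal partition convention, the nesting result imported from Ref. [2], and the limits of sets.

### 5.2. Connection to Linear Algebra

Equation (4.2) expresses the fact that $\mathcal A$ multiplies all signed areas by $\alpha_h-\alpha_l$. As a way of preserving likelihood-ratio order, this is the smallest case of the composition formula of total positivity [9].

The closest use in classification that we know is that of Xu et al. [8], which builds on Kong's determinant-based mutual information. They take the determinant of the joint distribution of prediction and label, and observe that label noise only rescales it. For two classes that determinant is proportional to $P_{D_p}-N_{D_p}$, which corresponds to $q=\frac12$ in Eq. (3.2).

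Using $\mathbf w(q)$ as a column covers every prevalence and produces the formula for $\delta(q)$. It also leaves the other column free to represent a prevalence, a measurement, or a classifier, which is why one identity suffices.

### 5.3. Limitations and Open Questions

Like the theorem it proves, our argument concerns exact distributions. It does not address convergence of the finite-sample estimators proposed in Ref. [1]. It is also specific to two classes, where the condition for a tie is described by a single direction in the plane. With more classes, one vector no longer spans a decision hyperplane, and we make no claim about the multiclass extension anticipated in Ref. [1].

## References

[1] P. N. Patrone, R. A. Binder, C. S. Forconi, A. M. Moormann, and A. J. Kearsley, *Analysis of diagnostics (Part II): Prevalence, linear independence, and unsupervised learning*, arXiv:2408.16035, 2024.

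[2] P. N. Patrone, R. A. Binder, C. S. Forconi, A. M. Moormann, and A. J. Kearsley, *Analysis of diagnostics (Part I): Prevalence, uncertainty quantification, and machine learning*, arXiv:2309.00645, 2023.

[3] G. Blanchard, M. Flaska, G. Handy, S. Pozzi, and C. Scott, *Classification with asymmetric label noise: Consistency and maximal denoising*, Electron. J. Stat., 10 (2016), pp. 2780–2824. Numbering follows arXiv:1303.1208.

[4] E. M. Metodiev, B. Nachman, and J. Thaler, *Classification without labels: Learning from mixed samples in high energy physics*, J. High Energy Phys., 10 (2017), 174; arXiv:1708.02949.

[5] N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari, *Learning with noisy labels*, in Advances in Neural Information Processing Systems, 2013, pp. 1196–1204.

[6] A. K. Menon, B. van Rooyen, C. S. Ong, and R. C. Williamson, *Learning from corrupted binary labels via class-probability estimation*, in International Conference on Machine Learning, PMLR 37, 2015, pp. 125–134.

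[7] N. Lu, G. Niu, A. K. Menon, and M. Sugiyama, *On the minimal supervision for training any binary classifier from only unlabeled data*, in International Conference on Learning Representations, 2019; arXiv:1808.10585.

[8] Y. Xu, P. Cao, Y. Kong, and Y. Wang, *$\mathcal L_{\rm DMI}$: A novel information-theoretic loss function for training deep nets robust to label noise*, in Advances in Neural Information Processing Systems, 2019; arXiv:1909.03388.

[9] S. Karlin, *Total Positivity, Vol. I*, Stanford University Press, 1968.
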